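# Eager Users with Guaranteed Rates and Known Job Sizes: The Optimal Blocking Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** A server is shared by eager customers, who are lost unless served at once, and tolerant customers, who wait. The pseudo conservation law of Kavitha and Sinha gives the curve on which the static achievable region lies in a fluid limit. It does not say where the region ends when at most $K$ eager customers can be served in parallel and each is promised a fraction $g/K$ of the capacity, $0<g\le1$. We determine this end point on the exponential scale. For Poisson arrivals, any job size distribution and any eager load $\rho<1$, the least blocking probability is $e^{-\gamma K+o(K)}$, where $\gamma$ is given by an explicit variational formula. The lower bound covers all schedulers, including those that know the future. The exponent is attained by an online rule that uses job sizes but no traffic statistics. Processor sharing, whose exponent is $\log(1/\rho)$, is strictly suboptimal for every distribution and every such load. Constant job sizes give the smallest gain, which we find in closed form, and the gain is unbounded over distributions. For $g=1$ and finite variance, the ratio of the two exponents tends to one as $\rho\to1$.

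## I. Introduction

Consider a link that carries two kinds of traffic. Eager calls must start on arrival and must keep a minimum rate until they finish. Tolerant jobs use whatever capacity is left. The achievable region is the set of pairs (eager blocking probability, tolerant mean sojourn time) that scheduling can produce.

Kavitha and Sinha [1] conjectured that, for static schedulers and short, frequent eager jobs, the second coordinate is a fixed function of the first. This pseudo conservation law was proved in [2]. Static schedulers therefore differ only in how far along one curve they reach. With at most $K$ parallel calls, [1] shows that processor sharing (PS) reaches further than capacity division (CD), which gives each call exactly $1/K$ of the capacity. A larger $K$ reaches further still, but weakens the rate promised to a call.

The same issue arises for dynamic schedulers. The Pareto-optimal policies of Chaudhary, Kavitha and Nair [3] run the eager class at its least blocking probability whenever the tolerant queue is short. In both settings one needs to answer the following question.

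*How small can the blocking probability be for a given rate guarantee, and which scheduler achieves it?*

We answer it on the exponential scale in $K$, for Poisson arrivals, an arbitrary job size distribution and eager load $\rho<1$. Theorem 1 gives the optimal exponent $\gamma$ over all schedulers. It is attained by giving every call its guarantee and giving the surplus to the call with the least remaining work. Selective admission, dropping calls in service and knowledge of future arrivals do not improve the exponent.

The formula also measures the value of size information. When the guarantee is $1/K$,

$$
\underbrace{\log(1/\rho)-(1-\rho)}_{\text{CD}}\;<\;\underbrace{\log(1/\rho)}_{\text{PS}}\;<\;\beta-(1-\rho)\;\le\;\gamma ,
$$

where $\beta>0$ solves $\rho(e^\beta-1)=\beta$. The last bound holds for every job size distribution, with equality for constant sizes.

Admission control for PS links, and the benefit of favouring short transfers, were studied by Massoulié and Roberts [4]. The scheduler we analyse is not new. Irani and Venkatasubramanian [5] proposed it for video servers, and showed that it accommodates any request sequence that some minimum-rate schedule accommodates. Our Lemma 1 is a version of that fact, proved in the manner of the optimality proofs for shortest remaining processing time (SRPT) scheduling [6], [7]. For SRPT without guarantees, Schassberger [8] described the stationary state, and Nuyens and Zwart [9] obtained large deviations for the sojourn time.

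We know of no earlier determination of the optimal blocking exponent under a rate guarantee. The guarantee makes the problem different from that of SRPT in two ways. Long jobs that accumulate take capacity from the short ones, and they also shrink while they accumulate. The classical truncation of job sizes at a fixed level [10] must therefore be replaced by a moving truncation, and the way the system fills changes with its occupancy.

Section II describes the model and Section III states the main theorem. Section IV analyses the scheduler and its achievable region. Section V compares it with PS, and Section VI gives examples. The longer proofs are in the appendices.

## II. Problem Statement and System Model

The server has unit capacity. Eager customers ($\epsilon$-customers) arrive as a Poisson process of rate $\lambda$. Their sizes are IID copies of $B>0$, with tail $\bar F(s)=P(B>s)$. Unless stated otherwise, the only assumption is

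$$\rho:=\lambda E[B]<1 .$$

Tolerant customers ($\tau$-customers) arrive independently and use the remaining capacity.

The system starts empty. A customer is *present* at time $t$ if it was admitted strictly before $t$, has not been dropped, and has remaining size $r_i(t)>0$. We write $N(t)$ for the number of $\epsilon$-customers present, and $(T_i,B_i)$ for the $\epsilon$-arrival times and sizes.

### A. Schedulers

Fix $g\in(0,1]$. A *scheduler* admits customers and divides the capacity, subject to two constraints:

- at most $K$ $\epsilon$-customers are present;
- each of them is served at rate at least $c:=g/K$ at all times.

The PS and CD policies of [1] satisfy these constraints with $g=1$.

A scheduler may be randomized and may depend on the $\tau$-state, on job sizes and on the future. It may also drop an admitted customer, who then counts as blocked. Its blocking probability is

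$$P_B=\liminf_{t\to\infty}\frac{E[\text{number of arrivals in }[0,t]\text{ that are blocked}]}{\lambda t}.$$

Let $P_B^*(K)$ be the infimum of $P_B$ over all schedulers.

### B. Achievable region and SFJ limit

The short-frequent job (SFJ) scaling replaces $(\lambda,B)$ by $(n\lambda,B/n)$. Suppose that $\tau$-arrivals are Poisson with rate $\lambda_\tau$, that their sizes are exponential with rate $\mu_\tau$, and that they are served in arrival order. Put $\rho_\tau=\lambda_\tau/\mu_\tau$. The pseudo conservation law assigns to a blocking probability $p_B$ the limiting sojourn time

$$
E_{S_\tau}(p_B)=\frac1{\mu_\tau(1-\rho(1-p_B))-\lambda_\tau},\qquad \rho(1-p_B)+\rho_\tau<1. \tag{1}
$$

For the $\epsilon$-class the scaling is only a change of time unit. Hence $P_B^*(K)$ bounds the achievable region from the left at every scale $n$, for static and dynamic schedulers alike.

## III. The Optimal Blocking Exponent

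For $\theta,x,u\ge0$ define

$$
m_\theta(x)=\lambda\int_0^x e^{\theta s}\bar F(s)\,ds,\qquad x_\theta(u)=\inf\{x\ge0:m_\theta(x)\ge u\},
$$

with $\inf\emptyset=\infty$. The function $x_\theta(u)$ is nondecreasing in $u$ and nonincreasing in $\theta$. Integration by parts gives

$$\theta m_\theta(x)=\lambda\big(E[e^{\theta(B\wedge x)}]-1\big). \tag{2}$$

Define

$$
\boxed{\;\gamma=\inf_{\theta(\cdot)}\ \frac1g\int_{1-g}^1\theta(u)\,x_{\theta(u)}(u)\,du\;} \tag{3}
$$

where $\theta(\cdot)$ ranges over positive nonincreasing step functions with finitely many steps. We call the quantity being minimized the *value* of $\theta(\cdot)$. A large constant $\theta$ has finite value, so $\gamma<\infty$. For the usual job size distributions a single step suffices (Theorem 3(b)).

The *guaranteed-rate SRPT* (GS) scheduler admits an arrival whenever $N<K$. Every $\epsilon$-customer receives rate $c$. The surplus $1-cN$ goes to the one with the least remaining size, with ties broken by arrival order. GS ignores the $\tau$-state and does not need to know $\lambda$ or $\bar F$.

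**Theorem 1.** *For every job size distribution with $\rho<1$, and every $g\in(0,1]$,*

$$
\lim_{K\to\infty}-\frac1K\log P_B^*(K)=\lim_{K\to\infty}-\frac1K\log P_B^{GS}(K)=\gamma .
$$

*Proof:* Appendix A proves $P_B^*(K)\ge e^{-\gamma K-o(K)}$. Appendix B proves $P_B^{GS}(K)\le e^{-\gamma K+o(K)}$. Both use the lemmas of Section IV. ∎

Informally, (3) describes how the system fills. When $k$ long jobs have accumulated, they leave capacity $u=1-ck$ for the others. Arrivals of size $s$ become more frequent by a factor $e^{\theta(s\wedge x)}$, where $x=x_\theta(u)$. Jobs below the cutoff $x$ use up the surplus, and jobs above it accumulate. Each accumulated job costs a factor $e^{-\theta x}$ in probability.

## IV. Guaranteed-Rate SRPT Schedulers

### A. Sample path comparison

Let $W_k(t)$ be the remaining $\epsilon$-work under GS after the $k$ largest remaining sizes are removed.

**Lemma 1.** *Let $\ell\le K$. Consider a second system with the same arrivals and any initial state, which loses nobody during $[0,t]$. Suppose that for each $k\le\ell$ its corresponding quantity $W_k'$ decreases at rate at most $1-ck$ between arrivals. Then $W_k\le W_k'$ on $[0,t]$ for all $k\le\ell$.*

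*In particular, if some scheduler loses nobody during $[0,t]$, then neither does GS.*

*Proof:* Admitting a job of size $b$ changes $W_k$ to $\min(W_k+b,W_{k-1})$, where $W_{-1}=\infty$. This map is monotone and does not decrease any coordinate. The inequalities therefore survive an arrival, whether or not GS admits it. Between arrivals, a positive $W_k$ decreases at rate exactly $1-ck$, because the $k$ largest jobs receive only their guarantees. This proves the first claim.

Under any scheduler the $k$ largest jobs receive at least their guarantees, so the hypothesis holds with $\ell=K$. An arrival finds room exactly when $W_{K-1}=0$, which gives the second claim. ∎

### B. Blocking probability of the $\epsilon$-class

A *moving cutoff* is a function $x(t)\ge0$ with slope $-c$. Its *truncated work* is

$$R(t)=\sum_{i\text{ present}}r_i(t)\wedge x(t).$$

Clearly $R(t)\le Kx(t)$, and an admitted arrival adds $B_i\wedge x(T_i)$ to $R$.

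**Lemma 2.** *Between arrivals and drops, $R$ decreases at rate at most one under every scheduler. This remains true if the sum is restricted to any set of customers. Under GS, the full sum decreases at rate exactly one whenever some present customer has $r_i(t)<x(t)$.*

*Proof:* The difference $r_i-x$ is nonincreasing. While it is positive, the $i$-th term decreases at rate $c$, which is at most the service rate of $i$. Afterwards the term decreases at that service rate. Under GS, if some $r_i<x$, then every job above the cutoff is served at rate exactly $c$, and the service rates sum to one. ∎

Both halves of Theorem 1 lead to Chernoff exponents of the form

$$G_\theta(a,b;u,v)=\theta\Big[au-bv-\int_b^a m_\theta(x)\,dx\Big].$$

The next lemma relates these to (3).

**Lemma 3.** *Suppose $x_\theta(u)<\infty$, and let $D_\theta(x,u)=\int_{x_\theta(u)}^x(m_\theta(s)-u)\,ds$. Then $D_\theta(x,u)$ is nonnegative, vanishes if $m_\theta(x)=u$, and is nondecreasing in $x$ where $m_\theta(x)\ge u$. For $0\le v\le u$,*

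$$
G_\theta(a,b;u,v)=\theta\Big[\int_v^u x_\theta(w)\,dw-D_\theta(a,u)+D_\theta(b,v)\Big]. \tag{4}
$$

*Proof:* The properties of $D_\theta$ hold because $m_\theta$ is continuous and nondecreasing. The formula for the integral of an inverse function gives

$$xu-\int_0^xm_\theta(s)\,ds=\int_0^ux_\theta(w)\,dw-D_\theta(x,u). \tag{5}$$

Apply this at $(a,u)$ and at $(b,v)$, and subtract. ∎

### C. Expected sojourn time and achievable region

Let GS-$(p,K)$ be the GS scheduler with one change: an arrival that finds no $\epsilon$-customer is admitted only with probability $p$. The next result is an instance of the law of [1], [2]. We include a proof because GS uses job sizes.

**Theorem 2.** *Let $E[B^2]<\infty$, and let the $\tau$-class be as in Section II-B. Take any $p_B\in[P_B^{GS}(K),1]$ with $\rho(1-p_B)+\rho_\tau<1$. Then some GS-$(p,K)$ scheduler has blocking probability $p_B$, and its stationary mean $\tau$-sojourn time converges to (1) in the SFJ limit.*

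*Proof:* The $\epsilon$-busy period $\Psi$ does not depend on $p$. It is dominated by an $M/G/1$ busy period, so $E[\Psi^2]<\infty$. Admission does not depend on the size of the arriving job, and therefore

$$\rho(1-P_B)=\frac{\lambda pE[\Psi]}{1+\lambda pE[\Psi]}.$$

Thus $P_B$ takes every value in $[P_B^{GS}(K),1]$. Choose $p$ so that $P_B=p_B$, and put $\nu=1-\rho(1-p_B)$.

In stationarity, let $\Omega(t)$ be the capacity left by the unscaled $\epsilon$-class in $[-t,0]$, so that $E[\Omega(t)]=\nu t$. Let $X(t)$ be the $\tau$-work arriving in that interval. At scale $n$ the $\tau$-workload is $V_n=\sup_t(X(t)-\Omega(nt)/n)$. By memorylessness and Little's law, $E[S_\tau]=\mu_\tau E[V_n]/\lambda_\tau$.

For $s>\rho_\tau$, let $v(s)=E[\sup_t(X(t)-st)]=\rho_\tau/(\mu_\tau(s-\rho_\tau))$. For $\rho_\tau<s<\nu$,

$$v(\nu)\le E[V_n]\le v(s)+\frac1nE\Big[\sup_t\,(st-\Omega(t))\Big].$$

The first inequality is Jensen's, as in [11], and the second splits the supremum. The last supremum is at most the age of the current $\epsilon$-busy period plus the maximum of a random walk with negative drift and finite variance. Both have finite mean (see [12] for the latter). Let $n\to\infty$ and then $s\uparrow\nu$. ∎

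So this family covers the curve (1) down to blocking probability $e^{-\gamma K+o(K)}$. By Theorem 1, no static or dynamic scheduler reaches below $e^{-\gamma K-o(K)}$.

## V. Comparison with Processor Sharing

By insensitivity [13], PS with full admission has blocking probability $\rho^K/\sum_{j=0}^K\rho^j$ for every job size distribution. Its exponent is $\log(1/\rho)$. Erlang's formula gives the exponent $\log(1/\rho)-(1-\rho)$ for CD.

**Theorem 3.** *Let $\rho<1$ and $g\in(0,1]$.*

*(a) Let $\beta>0$ solve $\rho(e^\beta-1)=\beta$. For every job size distribution,*

$$
\boxed{\;\gamma\ \ge\ \frac1g\int_{1-g}^1\log\Big(1+\frac{\beta u}\rho\Big)du\ \ge\ \beta-(1-\rho)\ >\ \log\frac1\rho\;}
$$

*The first inequality is an equality for constant sizes, and the second for $g=1$.*

*(b) If $v\mapsto\bar F(e^v)$ is log-concave, then*

$$\gamma=\inf_{\theta>0}\frac\theta g\int_{1-g}^1x_\theta(u)\,du .$$

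*This covers constant, uniform, exponential, gamma, Weibull, lognormal and Pareto sizes.*

*(c) For fixed $\rho$ and $g$, and Pareto sizes of index $\alpha$, we have $\gamma\to\infty$ as $\alpha\downarrow1$.*

*(d) Fix a distribution with $E[B^2]<\infty$, and let $q$ be the quantile function of the density $\bar F/E[B]$. As $\rho\uparrow1$,*

$$\frac{\gamma}{\log(1/\rho)}\longrightarrow\frac{\frac1g\int_{1-g}^1q(u)\,du}{\int_0^1q(u)\,du}.$$

*The limit is $1$ for $g=1$. For exponential sizes it is $1+\log(1/g)$.*

The proof is in Appendix C.

*Remark (size information is needed).* For exponential sizes, no scheduler that sees neither sizes nor the future beats PS, at any $K$. This follows from a standard potential argument.

Let $P$ be the PS blocking probability and put $d_j=P\sum_{i=0}^j\rho^{-i}$, so that $0=d_{-1}\le d_j\le d_K=1$. Consider the number of customers blocked so far plus $\sum_{j<N(t)}d_j$. In state $j$, an arrival raises this quantity by at least $d_j$, and a drop does not lower it. A completion lowers it by $d_{j-1}$ and occurs at rate at most $\lambda/\rho$. Its drift is therefore at least $\lambda(d_j-d_{j-1}/\rho)=\lambda P$, which gives $P_B\ge P$.

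## VI. Numerical Examples

Take $g=1$. For exponential sizes of mean one, $x_\theta(u)=\log(1+(\theta-1)u/\rho)/(\theta-1)$. With $w=(\theta-1)/\rho$, Theorem 3(b) gives

$$\gamma=\inf_{w>-1}\Big(w+\frac1\rho\Big)\frac{(1+w)\log(1+w)-w}{w^2}.$$

The table lists exponents evaluated from these formulas.

| $\rho$ | CD | PS | Optimal, constant sizes | Optimal, exponential sizes |
|---|---|---|---|---|
| 0.2 | 0.809 | 1.609 | 1.860 | 2.261 |
| 0.5 | 0.193 | 0.693 | 0.756 | 0.896 |
| 0.8 | 0.023 | 0.223 | 0.231 | 0.249 |

A blocking target $p_B\to0$ requires $K\sim\log(1/p_B)/\gamma$. In the exponential model of [1] at load $0.5$, GS can therefore promise, asymptotically, a rate about 29% higher than PS for the same target.

## VII. Conclusions and Future Work

For Poisson arrivals and eager load below one, we have located the end of the heterogeneous achievable region on the exponential scale, for every job size distribution. One online size-based rule attains the best exponent of any scheduler. PS never attains it, although it does so asymptotically in heavy traffic when $g=1$ and the variance is finite.

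Two questions remain. Our results do not identify the subexponential factor in $P_B^*(K)$. They also do not give the best exponent of size-blind schedulers for general distributions.

## Appendix A: Lower Bound on the Blocking Probability

We construct an arrival pattern that no scheduler can serve without loss. Fix $\eta>0$.

**Step 1: choice of parameters.** Take a step function of value at most $\gamma+\eta$. Let it equal $\theta_j$ on $(u_{j+1},u_j]$, where

$$1=u_1>\dots>u_{J+1}=1-g,\qquad \theta_1\le\dots\le\theta_J .$$

A finite value forces $m_{\theta_1}(\infty)\ge1$. Multiply every $\theta_j$ by $1+\eta$. The value grows by at most that factor, and the new first level $\underline\theta$ satisfies $m_{\underline\theta}(\infty)>1$.

For $\theta\ge\underline\theta$ and $u\le1$, the number $x_\theta(u)$ is the unique root of $m_\theta(x)=u$, and it is continuous in $\theta$. By (5) it is the unique maximizer of $xu-\int_0^xm_\theta$. By the envelope theorem, $A_j(\theta):=\theta\int_{u_{j+1}}^{u_j}x_\theta(u)\,du$ is differentiable, and

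$$A_j=G_\theta,\qquad A_j'=\partial_\theta G_\theta\qquad\text{at }\big(x_\theta(u_j),x_\theta(u_{j+1});u_j,u_{j+1}\big). \tag{6}$$

Since $\bar F\le1$, we have $\theta x_\theta(u)\ge\log(1+\theta u/\lambda)$, so $A_j(\theta)\to\infty$ as $\theta\to\infty$. We may therefore replace the levels by a minimizer of $\sum_jA_j(\theta_j)$ over $\underline\theta\le\theta_1\le\dots\le\theta_J$. Merge adjacent steps whose levels are equal. The levels are now strictly increasing, so

$$A_1'(\theta_1)\ge0,\qquad A_j'(\theta_j)=0\quad(j\ge2).$$

Put $a_j=x_{\theta_j}(u_j)$ and $b_j=x_{\theta_j}(u_{j+1})$. Then $a_j>b_j\ge a_{j+1}$.

If $A_1'(\theta_1)>0$, we increase $a_1$. For $\theta=\theta_1$ and $a\ge x_\theta(1)$, the function $G_\theta(a,b_1;1,u_2)$ satisfies

$$\partial_aG_\theta=\theta(1-m_\theta(a))\le0,$$

$$\partial_a\partial_\theta G_\theta=1-m_\theta(a)-\theta\lambda\int_0^ase^{\theta s}\bar F(s)\,ds .$$

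The last expression is negative and bounded away from zero. Some larger $a_1$ therefore makes $\partial_\theta G_\theta$ vanish without increasing $G_\theta$.

Write $G_j=G_{\theta_j}(a_j,b_j;u_j,u_{j+1})$. We have arranged that

$$\partial_\theta G_\theta(a_j,b_j;u_j,u_{j+1})\big|_{\theta=\theta_j}=0\ \text{ for all }j,\qquad \frac1g\sum_jG_j\le(1+\eta)(\gamma+\eta). \tag{7}$$

None of these parameters depends on $K$.

**Step 2: the arrival pattern.** Form a time window from consecutive intervals $I_1,\dots,I_J$ of lengths $(a_j-b_j)/c$. On $I_j$ use the moving cutoff $x(t)$ that falls from $a_j$ to $b_j$. Define

$$S_j=\sum_{T_i\in I_j}B_i\wedge x(T_i),\qquad \mathcal E_j=\Big\{S_j>\frac{a_ju_j-b_ju_{j+1}}c\Big\}.$$

By (2),

$$\log E[e^{\theta S_j}]=\frac Kg\,\theta\int_{b_j}^{a_j}m_\theta(x)\,dx .$$

Thus $S_j$ is distributed as a sum of $K$ IID nondegenerate variables with all exponential moments finite. By (7), the threshold in $\mathcal E_j$ is the mean of $S_j$ under exponential tilting by $\theta_j$. Cramér's theorem gives $P(\mathcal E_j)=e^{-KG_j/g+o(K)}$. The events $\mathcal E_j$ are independent.

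**Step 3: the pattern forces a loss.** Suppose that all the $\mathcal E_j$ occur and that no customer arriving in the window is blocked. Let $R$ be the truncated work of these customers. We claim that $R\ge a_j(1-u_j)/c$ at the start of $I_j$.

This is trivial for $j=1$. If it holds for $j$, Lemma 2 shows that at the end of $I_j$,

$$R>\frac{a_j(1-u_j)+(a_ju_j-b_ju_{j+1})-(a_j-b_j)}c=\frac{b_j(1-u_{j+1})}c .$$

For $j<J$, lowering the cutoff from $b_j$ to $a_{j+1}$ retains at least a fraction $a_{j+1}/b_j$ of $R$. This proves the claim for $j+1$.

At the end of $I_J$ we obtain $R>b_Jg/c=Kb_J$. This is impossible with at most $K$ customers present.

The window has length $O(K)$. Tiling the time axis with such windows gives, for every scheduler,

$$P_B\ge\frac{\prod_jP(\mathcal E_j)}{O(K)}\ge e^{-K(1+\eta)(\gamma+\eta)-o(K)} .$$

Let $\eta\to0$. ∎

## Appendix B: Upper Bound for the GS Scheduler

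The expected number of customers blocked in $[0,t]$ is $\lambda\int_0^tP(N(s)=K)\,ds$. It suffices to bound $P(N(s)=K)$ uniformly in $s$. Shift time so that $s=0$. Extend the arrival process to the whole line, with arrivals before the starting time not admitted. All bounds below are uniform in the starting time.

**Step 1: decomposition of the past.** Suppose $N(0)=K$. For $t\le0$, call $r_i(t)+ct$ the *key* of a present customer. A key is constant unless its customer receives surplus, in which case it decreases. The surplus goes to a smallest key.

For $y\ge0$ we use the moving cutoff $y-ct$. A customer is below this cutoff exactly when its key is below $y$. Define:

- $t(y)$, the last time $t\le0$ at which no present customer has key below $y$;
- $k(y)$, the number of customers that arrived before $t(y)$ and are present at time $0$ with remaining size at least $y$;
- $a(y)=y-c\,t(y)$.

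The time $t(y)$ exists, because the set of such times is closed and contains the starting time. Both $t(y)$ and $k(y)$ are nonincreasing in $y$, with $t(0)=0$ and $k(0)=K$.

Let $y>0$. Throughout $(t(y),0]$ some key is below $y$, so no customer with key at least $y$ receives surplus. A customer present at $t(y)$ can therefore fall below $y$ only if it is the one receiving surplus immediately after $t(y)$. All the others keep their keys and are still present at time $0$. Hence

$$N(t(y))\le k(y)+1. \tag{8}$$

Take $0\le y'<y$. Write $t,k,a$ for the quantities at $y$, write $t',k'$ for those at $y'$, and put $b=y-ct'$. For the cutoff at level $y$, (8) gives $R(t)\le a(k+1)$. At time $t'$ there are $k$ customers with key at least $y$ and $k'-k$ further customers with key at least $y'$. Thus

$$R(t')\ge bk'-(y-y')(k'-k).$$

By Lemma 2, $R$ decreases at rate one between arrivals during $(t,t')$. Therefore

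$$
\sum_{t\le T_i<t'}B_i\wedge(y-cT_i)\ \ge\ (t'-t)+bk'-ak-(y-y')(k'-k)-a. \tag{9}
$$

Here the sum may include blocked arrivals, since they only increase it.

Let $Q(T)$ be the number of arrivals in $[-T,0)$. Each term of the sum in (9) is at most $a$. So (9) with $y'=0$, together with (8), gives

$$a\,(Q(|t|)+1)\ge|t|(1-ck),\qquad Q(|t|)+1\ge K-k. \tag{10}$$

**Step 2: negligible events.** Fix $0<\eta<(1-\rho)/4$ and put $\Gamma=\gamma+1$. Call an event *negligible* if its probability is $O(e^{-\Gamma K})$.

**Lemma 4.** *There are positive constants $Y,C,\xi$, independent of $K$, such that the following hold on $\{N(0)=K\}$ outside a negligible event:*

*(i) $k(Y)\le2\eta K$;*

*(ii) $t(Y)\ge-CK$;*

*(iii) $k(y)\ge(1-\eta)K$ for every $y$ with $a(y)\le\xi$;*

*(iv) no interval $[i,i+1)$, $i\in\mathbb Z$, that meets $[-CK,0]$ contains more than $K/\sqrt{\log K}$ arrivals.*

*Proof:* Let $\ell=\lfloor\eta K\rfloor$. Apply Lemma 1 with the second system a stationary $M/G/1$ PS queue of speed $1-\eta$ and unlimited room. This is allowed because $1-\eta\le1-ck$ for $k\le\ell$.

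In that queue the population satisfies $P(N'\ge n)=r^n$ with $r=\rho/(1-\eta)$. Given $N'$, the remaining sizes are IID with density $\bar F/E[B]$ [13]. The number of remaining sizes above $h$ is therefore geometric, with a ratio $r_h$ that tends to zero as $h\to\infty$. If that number is at most $\ell$, then $W'_\ell\le hN'$. So for every fixed $t$,

$$P(W_\ell(t)>HK)\le r_h^{\eta K}+r^{HK/h}.$$

Choose $h$ and then $H$ so that this is negligible. We may now assume $W_\ell\le HK$ at the times $0$ and $-CK$.

(i) Put $Y=H/\eta$. If $k(Y)>2\eta K$, then $W_\ell(0)>\eta KY=HK$, a contradiction.

(ii) Let $C\ge2Y$. For the cutoff at level $Y$,

$$R(-CK)\le HK+\ell(Y+C)\le2\eta CK .$$

If $t(Y)<-CK$, Lemma 2 forces $\sum_{-CK\le T_i<0}B_i\wedge(Y+C)\ge(1-2\eta)CK$. By (2) and Chernoff's bound with $\theta=\alpha/C$, this has probability at most

$$\exp\big(-K\alpha\,[1-2\eta-m_{\alpha/C}(Y+C)]\big).$$

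For fixed $\alpha$, dominated convergence gives $m_{\alpha/C}(Y+C)\to\rho$ as $C\to\infty$. Choose $\alpha$ with $\alpha(1-2\eta-\rho)>\Gamma$, and then choose $C$ large.

(iii) Put $\zeta=\Gamma/\eta$ and $\xi=\Gamma e^{-2\zeta}/\lambda$. Suppose $a(y)\le\xi$ and $k(y)<(1-\eta)K$. Then $y>0$, and (10) with $T=|t(y)|$ gives $Q(T)+1\ge\max(\eta K,\eta T/\xi)$. Consequently

$$2\zeta Q(T)-\lambda(e^{2\zeta}-1)T\ \ge\ \zeta(Q(T)+1)-2\zeta\ \ge\ \Gamma K-2\zeta .$$

The exponential of the left side is a mean-one martingale in $T$. By the maximal inequality, the event that it ever reaches $e^{\Gamma K-2\zeta}$ is negligible.

(iv) This follows from $P(\mathrm{Poisson}(\lambda)\ge n)\le(e\lambda/n)^n$ and a union bound. ∎

**Step 3: choice of tilting parameters.** Choose $\Theta$ with $m_\Theta(\xi)>1$, and an integer $J$ such that $\delta=Y/J$ satisfies $\delta\Theta\le\eta$. For $1\le j\le J+1$ put

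$$y_j=Y-(j-1)\delta,\quad t_j=t(y_j),\quad a_j=a(y_j),\quad u_j=1-c\,k(y_j).$$

For $j\le J$ put $b_j=y_j-ct_{j+1}=a_{j+1}+\delta$.

Assume (i)–(iv). Let $j^*$ be the first index with $a_j\le\xi$, which exists because $a_{J+1}=0$. The $u_j$ are nonincreasing, and by (i) and (iii),

$$u_1\ge1-2g\eta>\rho,\qquad u_{j^*}\le1-g+g\eta. \tag{11}$$

Put $\theta_0=0$. For $1\le j<j^*$, let $\theta_j$ be the least $\theta\ge\theta_{j-1}$ with $m_\theta(a_j)\ge u_j$. Since $m_0\le\rho<u_1$ and $a_j>\xi$, we have $0<\theta_1\le\theta_2\le\dots\le\Theta$. Define

$$Z=\sum_{j<j^*}\theta_j\Big[\sum_{t_j\le T_i<t_{j+1}}B_i\wedge(y_j-cT_i)-\int_{t_j}^{t_{j+1}}m_{\theta_j}(y_j-ct)\,dt\Big].$$

Since $t_{j+1}-t_j=(a_j-b_j)/c$, the first three terms on the right of (9) add up to $(a_ju_j-b_ju_{j+1})/c$. Also $a_j\le Y+C$ by (ii). Summing over $j$ gives

$$Z\ge\frac Kg\sum_{j<j^*}G_{\theta_j}(a_j,b_j;u_j,u_{j+1})-\eta K-J\Theta(Y+C).$$

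We have $x_{\theta_j}(u_j)\le a_j<\infty$, so each $G$ can be expanded by (4). Consider the negative term $-\theta_jD_{\theta_j}(a_j,u_j)$.

- If $\theta_j>\theta_{j-1}$, then $m_{\theta_j}(a_j)=u_j$ and the term is zero. This includes $j=1$.
- If $\theta_j=\theta_{j-1}$, then $m_{\theta_j}(a_j)\ge u_j$ and $b_{j-1}\ge a_j$. By Lemma 3, the term is offset by the positive term $\theta_{j-1}D_{\theta_{j-1}}(b_{j-1},u_j)$ of the preceding summand.

Hence the sum of the $G$'s is at least $\sum_{j<j^*}\theta_j\int_{u_{j+1}}^{u_j}x_{\theta_j}(u)\,du$. Let $\gamma_\eta$ be the infimum in (3) with the integral restricted to $[1-g+g\eta,\,1-2g\eta]$. By (11),

$$Z\ge K(\gamma_\eta-\eta)-O(1). \tag{12}$$

**Step 4: union bound.** In the definition of $Z$, round each $t_j$ down to an integer and each $\theta_j$ up to a multiple of $1/K$. Call the result $Z'$.

The integral terms change by $O(1)$, because $\theta m_\theta(x)$ is bounded and Lipschitz in $\theta$ on bounded sets. Raising $\theta_j$ only increases the arrival terms. By (iv), moving the endpoints affects $o(K)$ arrivals, each of bounded weight. So $Z'\ge Z-o(K)$.

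By (ii), there are only polynomially many choices of $j^*$ and the rounded parameters. For each deterministic choice, (2) and the exponential formula for Poisson processes give $E[e^{Z'}]=1$. Markov's inequality and (12) yield

$$P(N(0)=K)\le e^{-K(\gamma_\eta-\eta)+o(K)}+O(e^{-\Gamma K}).$$

**Step 5: removing $\eta$.** It remains to show that $\liminf_{\eta\to0}\gamma_\eta\ge\gamma$.

Put $\sigma=1-g(1-\rho)/2>\rho$. Let $\phi$ be the increasing map of $[1-g,1]$ onto $[1-g+g\eta,1-2g\eta]$ that fixes $\sigma$ and is linear on each side of it. Define $\alpha>1$ by $(\sigma/\rho)^{\alpha-1}=1+2\eta/\sigma$. We claim that

$$x_{\alpha\theta}(u)\le x_\theta(\phi(u))\qquad\text{for all }\theta>0. \tag{13}$$

For $u\le\sigma$ this holds because $u\le\phi(u)$. For $u>\sigma$ we have $\phi(u)\ge\max(\sigma,u-2\eta)$. If $x=x_\theta(\phi(u))$ is finite, Jensen's inequality gives

$$m_{\alpha\theta}(x)\ge m_\theta(x)\Big(\frac{m_\theta(x)}{m_0(x)}\Big)^{\alpha-1}\ge\phi(u)\Big(\frac\sigma\rho\Big)^{\alpha-1}\ge\phi(u)+2\eta\ge u .$$

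This proves (13).

Given a step function $\theta(\cdot)$ on the smaller interval, use $\alpha\theta(\phi(\cdot))$ in (3). By (13) and a change of variable, $\gamma\le\alpha\gamma_\eta/\min\phi'$. Both $\alpha$ and $\min\phi'$ tend to one as $\eta\to0$. ∎

## Appendix C: Proof of Theorem 3

Write $L_\theta(u)=\theta x_\theta(u)$ and

$$U_\theta(L)=m_\theta(L/\theta)=\frac\lambda\theta\int_0^Le^r\bar F(r/\theta)\,dr .$$

Then $L_\theta(u)\le L$ if and only if $U_\theta(L)\ge u$.

**(a)** Take a step function of finite value. Put $x(u)=x_{\theta(u)}(u)$, $L(u)=\theta(u)x(u)$ and $z(u)=m_0(x(u))\le\rho$. Within a step we have $dz=e^{-L}du$, and between steps $z$ can only jump upward. Thus

$$z(u)\le\hat z(u):=\rho-\int_u^1e^{-L(v)}dv .$$

Since $e^{\theta s}$ increases and $\bar F(s)$ decreases, Chebyshev's integral inequality gives $u\le z(u)(e^{L(u)}-1)/L(u)$. With the strictly decreasing function $h(L)=L/(e^L-1)$, we get

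$$\hat z(u)\ge u\,h(L(u)).$$

Now let $L_D(u)=\log(1+\beta u/\rho)$, and define $\hat z_D$ from $L_D$ in the same way. Direct computation gives $\hat z_D(u)=\rho L_D(u)/\beta=u\,h(L_D(u))$.

Put $w=\hat z-\hat z_D$, so that $w(1)=0$ and $w'=e^{-L}-e^{-L_D}$ almost everywhere. Wherever $w<0$ we have $L>L_D$, and hence $w'<0$. A negative $w$ could therefore never return to zero, so $w\ge0$.

Next, $L-L_D\ge1-e^{L_D-L}=-e^{L_D}w'$. Integration by parts gives

$$\int_{1-g}^1(L-L_D)\,du\ge e^{L_D(1-g)}w(1-g)+\frac\beta\rho\int_{1-g}^1w\,du\ge0 .$$

This is the first inequality. For constant $B$, the choice $\theta=\beta/B$ gives $L=L_D$, so equality holds.

The second inequality holds because $L_D$ is increasing and $\int_0^1L_D=\beta-(1-\rho)$. The third is the strict form of Jensen's inequality, applied to $\int_0^1e^{-L_D}=\rho$.

**(b)** Let $\theta<\theta'$. By log-concavity, $\bar F(r/\theta)/\bar F(r/\theta')$ is nonincreasing in $r$ wherever it is defined. The integrand of $U_{\theta'}-U_\theta$ therefore changes sign at most once, from negative to positive, and so does $U_{\theta'}-U_\theta$. Hence there is $u^0\in[0,\infty]$ such that $L_\theta\le L_{\theta'}$ below $u^0$ and $L_{\theta'}\le L_\theta$ above it.

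Consider two adjacent steps meeting at $v$, with level $\theta'$ below $v$ and level $\theta$ above it. If $v\le u^0$, use $\theta$ on both. Otherwise use $\theta'$ on both. This preserves monotonicity, does not increase the value, and removes one step. Repeat until one step is left.

**(c)** For $\bar F(s)=\min(1,s^{-\alpha})$ we have $\lambda s\bar F(s)\le\lambda=\rho(\alpha-1)/\alpha$. For every $\theta$,

$$U_\theta(L)\le\rho+\lambda\int_0^L\frac{e^r-1}r\,dr\le\rho+\lambda(e^L-1).$$

So $L_\theta(u)\ge\log(1+(u-\rho)/\lambda)$ for $u>\rho$. Since $\lambda\to0$ as $\alpha\downarrow1$, we get $\gamma\to\infty$.

**(d)** Let $B_e$ have density $\bar F/E[B]$. Put $\bar q=E[B_e]=\int_0^1q<\infty$ and $\Delta=1-\rho$. For each fixed $\Lambda>0$, dominated convergence gives

$$U_\theta(\Lambda)=\rho\,E[e^{\theta B_e};\theta B_e\le\Lambda]=\rho\,(1+\theta\bar q+o(\theta))\quad\text{as }\theta\to0. \tag{14}$$

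Fix $\eta\in(0,1/2)$.

*Upper bound.* Take the constant $\theta=(1+\eta)\Delta/\bar q$. For small $\Delta$, (14) gives $U_\theta(\eta)>1$, so $L_\theta\le\eta$ on $[0,1]$. For $u<\rho$ we also have $x_\theta(u)\le q(u/\rho)$. Splitting the integral at $\rho$ gives

$$g\gamma\le\theta\int_{1-g}^1q(u)\,du+\eta\Delta .$$

*Lower bound.* Put $\hat\theta=(1-2\eta)\Delta/\bar q$ and $\hat u=1-\eta\Delta$. Fix $\Lambda$, and take any step function.

Suppose first that $\theta(\hat u)\le\hat\theta$. For small $\Delta$, (14) gives $U_\theta(\Lambda)<\hat u$ for all $\theta\le\hat\theta$. The integrand in (3) then exceeds $\Lambda$ on $[\hat u,1]$, and the value is at least $\Lambda\eta\Delta/g$.

Suppose instead that $\theta(\hat u)>\hat\theta$, so that $\theta(u)>\hat\theta$ for all $u\le\hat u$. Since $m_\theta(x)\le e^{\theta x}P(B_e\le x)$, either $L_\theta(u)\ge\eta$ or $x_\theta(u)\ge q(ue^{-\eta})$. For small $\Delta$ we have $\hat\theta q(e^{-\eta})<\eta$, so in both cases $L_{\theta(u)}(u)\ge\hat\theta q(ue^{-\eta})$. The value is then at least

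$$\frac{\hat\theta}g\int_{1-g}^{\hat u}q(ue^{-\eta})\,du .$$

Divide these bounds by $\Delta\sim\log(1/\rho)$. Let $\Delta\to0$, then $\Lambda\to\infty$, and finally $\eta\to0$. ∎
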